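# From One Buyer to Many: Optimal Robust Satisficing Auctions under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A seller offers one item to $n$ buyers. Her reference model has independent and identically distributed valuations, but the true joint distribution is arbitrary. She sets a revenue target and minimizes her fragility, the largest shortfall per unit of Wasserstein distance from the reference. Ma, Lu, and Long (2026) solve this robust satisficing (RS) problem for one buyer. **Methodology/results:** We solve it exactly for every number of buyers, over all dominant-strategy mechanisms, when the reference satisfies a concavity condition and the target is above a stated threshold. The highest bidder faces a log-uniform price with a possible atom at the second-highest bid. The price range is given by an isotonic regression on the losing bids. The same auctions solve the robust optimization (RO) problem on Wasserstein balls up to a stated radius. We also show by example that an increasing hazard rate does not imply the one-buyer surplus ranking of RS and RO, and we prove the ranking under convex demand elasticity. **Managerial implications:** For the targets we cover, no second-price auction with a fixed or random reserve is optimal. A robust seller should let the reserve respond to the losing bids.

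## 1. Introduction

When valuations are independent draws from a known regular distribution, a second-price auction with the monopoly reserve maximizes revenue (Myerson 1981). In practice the distribution is estimated and independence is a modeling choice. Revenue jumps at the reserve, so small errors in valuations can be costly. Robust satisficing (Long, Sim, and Zhou 2023) addresses this risk by asking for a mechanism that meets a target under the reference model and falls short as slowly as possible away from it.

Ma, Lu, and Long (2026, Theorem 2) find the optimal RS mechanism for one buyer. It draws a price with density $k/x$ on a superlevel set of the reference revenue function, where $k$ is the optimal fragility. They name the multi-buyer problem as a direction for future work. That problem has two new difficulties. Revenue must be insensitive to the losing bids as well as the winning bid. The adversary can also introduce correlation, which the seller might exploit by serving a lower bidder.

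Our first contribution extends their theorem to every $n\ge2$ (Theorem 1). We construct an auction and a correlated worst-case distribution that certify each other, with no restriction on which bidder a competing mechanism may serve. For a uniform reference, the auction has an explicit form that uses the three highest bids (Proposition 2).

Our second contribution concerns simpler formats and the RO criterion. No reserve price chosen independently of the bids attains the optimal fragility (Proposition 3). Our auctions are also maximin optimal on Wasserstein balls (Theorem 2). For a uniform reference, this covers all radii up to $(1-o(1))/(8n)$.

Our third contribution concerns buyer surplus with one buyer. Theorem 5 of Ma et al. states that an increasing hazard rate makes every buyer prefer RS to RO. We give a counterexample and prove the ranking under a stronger condition (Theorem 3).

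The extension does not cover every instance. It applies to an interval of targets just below the Myerson revenue, and this interval shrinks as $n$ grows. For two uniform buyers it runs from about $0.40$ to $5/12$. With several buyers, we leave open lower targets and references outside Assumption 1, including empirical ones.

Section 2 discusses earlier work and Section 3 states the model. Section 4 derives the optimal auction, Section 5 relates RS to RO, and Section 6 concludes. The appendix contains the proofs.

## 2. Literature Review

Three lines of research bear on this paper.

The first is screening under Wasserstein ambiguity. Li, Lu, and Ye (2019) and Chen, Hu, and Wang (2024) solve the one-buyer RO problem. We take from this work the logarithmic allocation, the Lipschitz bound on payments, and the truncated iso-revenue distribution. Li et al. also consider several buyers. They keep the true valuations i.i.d. and approximate the best fixed reserve in a second-price auction. Our ambiguity set differs by allowing correlation, and we optimize over all dominant-strategy mechanisms.

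The second is robust auction design. With known means, Koçyiğit et al. (2020) optimize over highest-bidder lotteries and Che (2020) over competitive mechanisms. Che's random reserve already combines an atom with a density proportional to $1/x$. With known marginals, He and Li (2022) and Zhang (2022) prove that random reserves are optimal among mechanisms that serve only a highest bidder. Zhang removes that restriction for two bidders. We use two of his ideas: making the highest bidder's virtual value vanish, and controlling the other virtual values through monotonicity of $x^2f(x)$. Second-price auctions with random reserves also minimize worst-case regret when only the support is known (Anunrojwong, Balseiro, and Besbes 2025). We know of no earlier exact multi-buyer solution for Wasserstein ambiguity around a nondegenerate reference.

The third is robust satisficing, introduced by Long et al. (2023) and applied to a monopolist by Rujeerapaiboon, Wei, and Xue (2023) and by Ma et al. (2026). Our construction adds two classical tools. Pricing the highest bidder conditionally on the other bids is the lookahead idea of Ronen (2001). The optimality conditions in Proposition 1 are those of generalized isotonic regression (Barlow and Brunk 1972).

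**Notation conventions:** We write $x^+=\max\{x,0\}$, $\bar F=1-F$, and $|v|$ for the $\ell_1$ norm. Lipschitz constants refer to this norm. Vectors are ordered coordinatewise, and an *upper set* contains every point above any of its points. Monotonicity is weak unless called strict. Sorting is always in decreasing order.

## 3. Model Setup: A Satisficing Framework with Competing Buyers

There are $n\ge2$ risk-neutral buyers with valuations $v\in[0,1]^n$. A mechanism consists of measurable allocation probabilities $q_i(v)\ge0$, with $\sum_iq_i\le1$, and payments $m_i(v)$. The set $\mathcal M$ contains the mechanisms for which, at every profile, truthful reporting is optimal for each buyer and gives him nonnegative utility. Total revenue is $T=\sum_im_i$.

Let $\mathcal P$ be the set of all distributions on $[0,1]^n$, and let the reference be $P_0=F^{\otimes n}$. The Wasserstein distance $d(P,P_0)$ is the minimum of $\mathbb E|\tilde v-\tilde v'|$ over couplings of $P$ and $P_0$.

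**RS Framework.** Given a target $\tau$, the seller solves
$$\inf_{(q,m)\in\mathcal M,\ k>0}\ k\quad\text{s.t.}\quad \tau-\mathbb E_P[T]\le k\,d(P,P_0)\quad\forall P\in\mathcal P.\tag{RS}$$

**RO Framework.** Given a radius $r$, she solves
$$\Pi^*_{RO}(r)=\sup_{(q,m)\in\mathcal M}\ \inf_{P:\,d(P,P_0)\le r}\mathbb E_P[T].\tag{RO}$$

**Reference Distribution.** Let $f$ be the density of $F$. The revenue function, virtual value, and elasticity are
$$R(x)=x\bar F(x),\qquad \phi(x)=x-\frac{\bar F(x)}{f(x)},\qquad \eta(x)=\frac{xf(x)}{\bar F(x)}.$$

**Assumption 1.** *The density $f$ is positive and continuously differentiable on $(0,1)$. There are $0<p<\hat p\le1$ such that $R'(p)=0$, $R$ is strictly concave on $[0,\hat p]$, and $\phi$ is increasing on $[p,1)$.*

Among positive, continuously differentiable densities, this covers two standard classes.

- If $R$ is strictly concave, we may take $\hat p=1$. Indeed, $R''=-(x^2f)'/x$ and $\phi=x(1-R/(x^2f))$. Examples are the uniform, power, truncated exponential, and truncated Pareto references used by Ma et al.
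- If $\phi'>0$, as under an increasing hazard rate, some $\hat p>p$ works. Indeed, $-R''=2f+xf'\ge\min\{2f,f\phi'\}>0$ on $(0,p]$.

We use Myerson's (1981) characterization in the following form. Every mechanism in $\mathcal M$ satisfies $m_i(v)\le v_iq_i(v)-\int_0^{v_i}q_i(\xi,v_{-i})\,d\xi$. Conversely, a mechanism belongs to $\mathcal M$ if equality holds and each $q_i$ increases in $v_i$. For $P$ with density $f_P$, Fubini's theorem then gives
$$\mathbb E_P[T]\le\int\sum_iq_i(v)\Phi_i(v)\,dv,\qquad \Phi_i(v)=v_if_P(v)-\int_{v_i}^1f_P(\xi,v_{-i})\,d\xi,\tag{1}$$
with equality when the payment bounds are tight. Under $P_0$, the second-price auction with reserve $p$ maximizes (1). We denote its revenue by $\Pi_0$.

## 4. Robust Satisficing Auctions

### 4.1. Optimal RS Auction

For $k>0$, let $u_k<p<w_k$ be the unique prices with $R(u_k)=R(w_k)$ and $w_k=e^{1/k}u_k$. They bound the optimal one-buyer price range, and $w_k$ decreases to $p$ as $k\to\infty$. Define
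$$k_0=\min\{k\ge1/\ln2:\ w_k\le\hat p\},$$
except that we set $k_0=1$ for the uniform reference. Thus $k_0\le1/\ln2\approx1.44$ whenever $R$ is strictly concave. Fix $k\ge k_0$ and put $\theta=1-1/k$.

Let $x$ be the highest bid. The other bids, sorted, form a vector $y$ in
$$Y=\{y:\ 1\ge y_1\ge\dots\ge y_{n-1}\ge0\},$$
on which we place the measure $d\nu=\prod_jf(y_j)\,dy$. For an *intercept* $z\ge\theta y_1$, define
$$u=\max\{y_1,z\},\qquad w=u\,e^{z/u-\theta},\qquad a=k\Big(1-\frac zu\Big),\qquad D=\frac{R(w)-R(u)}{u}.\tag{2}$$
Since $a+k\ln(w/u)=1$, an atom $a$ at $u$ and the density $k/\xi$ on $[u,w]$ form a price distribution. Its reference revenue is $aR(u)+k\int_u^w\bar F$, whose derivative in $z$ is $kD$.

The top price $w$ strictly increases in $z$. It equals $\max\{y_1,b\}$ at the intercept
$$Z(y_1,b)=\begin{cases}be^{-1/k},&y_1\le be^{-1/k},\\ y_1\big(\theta+\ln(b/y_1)\big),&be^{-1/k}\le y_1\le b,\\ \theta y_1,&y_1\ge b.\end{cases}\tag{3}$$

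It is tempting to set $D=0$ separately for each $y$. This can make revenue too sensitive to the losing bids. For the uniform reference, the slope of revenue in $y_1$ would approach $k+1$. We therefore maximize reference revenue subject to $z(y)+|y|$ being increasing. Below, $u(y),w(y),a(y),D(y)$ denote (2) evaluated at $(y_1,z(y))$.

**Proposition 1 (Optimal Intercept).** *Exactly one continuous function $z$ on $Y$ has the following properties:*

*(a) $Z(y_1,p)\le z(y)\le Z(y_1,w_k)$;*

*(b) $s(y):=z(y)+|y|$ is increasing;*

*(c) $\int sD\,d\nu=0$, and $\int\chi D\,d\nu\le0$ for every continuous increasing $\chi$.*

*This function is $1$-Lipschitz, depends continuously on $k$ in the uniform norm, and satisfies*
$$w(y')\le\max\{w(y),y_1'\}\quad\text{whenever }y\le y'.\tag{4}$$

The proof obtains $z$ as a limit of finite concave programs. Property (4) is not imposed in those programs, and the rest of the analysis rests on it. It says that stronger competition lowers the top price until that price meets the second-highest bid.

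The auction $\mathcal A_k$ selects a highest bidder, breaking ties uniformly. It draws a price from the distribution with intercept $z(y)$ and sells to him if his bid is at least that price. His allocation and expected payment are
$$(q,m)=\begin{cases}(0,\,0),&x<u(y),\\ \big(a(y)+k\ln(x/u(y)),\ k(x-z(y))\big),&u(y)\le x<w(y),\\ \big(1,\ k(w(y)-z(y))\big),&x\ge w(y).\end{cases}\tag{5}$$
Let $T_k$ be the revenue function of $\mathcal A_k$, and put
$$\rho(k)=\mathbb E_{P_0}[T_k]=n!\int_Y\Big[aR(u)+k\int_u^w\bar F(\xi)\,d\xi\Big]d\nu.$$

**Lemma 1 (Revenue Sensitivity).** *The auction $\mathcal A_k$ belongs to $\mathcal M$, and $T_k$ is $k$-Lipschitz.*

For the adversary, let $P^k$ have the symmetric density given at a sorted profile $(x,y)$ by
$$g(x,y)\prod_jf(y_j),\qquad g(x,y)=\begin{cases}R(w(y))/x^2,&u(y)<x<w(y),\\ f(x),&\text{otherwise.}\end{cases}\tag{6}$$
Here $\int_{y_1}^1(g-f)\,dx=D(y)$, which need not vanish. The adversary therefore moves the losing valuations as well as the highest one.

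**Lemma 2 (Worst-Case Distribution).** *The measure $P^k$ belongs to $\mathcal P$ and is stochastically dominated by $P_0$. With $r(k):=d(P^k,P_0)$,*
$$r(k)=\mathbb E_{P_0}|\tilde v|-\mathbb E_{P^k}|\tilde v|>0,\qquad \mathbb E_{P^k}[T_k]=\rho(k)-k\,r(k).$$

**Lemma 3 (Best Response).** *The auction $\mathcal A_k$ maximizes expected revenue under $P^k$ over $\mathcal M$.*

These lemmas yield our main result.

**Theorem 1 (Optimal RS Auction).** *Let $n\ge2$ and let Assumption 1 hold. The function $\rho$ is a continuous, strictly increasing bijection from $[k_0,\infty)$ onto $[\rho(k_0),\Pi_0)$. For every target $\tau$ in the latter interval, the optimal fragility in (RS) is*
$$k^*_{RS}=\rho^{-1}(\tau),$$
*and $\mathcal A_{k^*_{RS}}$ attains it. Targets $\tau\ge\Pi_0$ are infeasible.*

With no rivals, take $y_1=0$. Condition (c) becomes $D=0$, so $z=u_k$, and (5) reduces to the mechanism in Theorem 2 of Ma et al.

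### 4.2. Uniform Reference Distribution

Let $F(x)=x$, so that $p=1/2$ and $u_k=1-w_k=1/(1+e^{1/k})$. For $\ell>0$, define
$$\lambda(\ell)=\frac1{1+\theta+\ell},\qquad c_\ell=\frac{\int_0^\ell(e^l-1)\lambda(l)^2\,dl}{\int_0^\ell(e^{2l}-1)\lambda(l)^3\,dl},\qquad t_\ell=c_\ell\lambda(\ell).$$
The limits at $\ell=0$ are $c_0=(1+\theta)/2$ and $t_0=1/2$.

**Proposition 2 (Three Bids Suffice).** *Let $k\ge1$. The equation $t_\ell(1+e^\ell)=1$ has a unique positive root $\ell^*$. On $[0,\ell^*]$, $t_\ell$ strictly decreases to a value $t^*>u_k$. Define $C(t_\ell)=c_\ell$ on $[t^*,1/2]$, and extend $C$ continuously by constants. Then, with $y_2=0$ when $n=2$,*
$$z(y)=\begin{cases}u_k,&y_1\le u_k,\\ y_1\big(\theta+\ln\frac{1-y_1}{y_1}\big),&u_k\le y_1\le t^*,\\ \max\{C(y_2)-y_1,\ \theta y_1\},&y_1\ge t^*.\end{cases}$$
*Moreover, $w(y)-z(y)+|y|$ is increasing.*

**Example 1 (Uniform Reference, $k=1$).** When the second-highest bid is below about $0.27$, the price is log-uniform on about $[0.27,0.73]$. When it exceeds $C(y_2)$, the highest bidder simply pays that bid. The cutoff $C(y_2)$ falls from about $0.56$ to $0.5$ as the third-highest bid rises from $t^*\approx0.31$ to $0.5$.

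### 4.3. Effectiveness of Reserve Prices

The most direct extension of the one-buyer solution would use its random price as the reserve in a second-price auction. Neither that reserve distribution nor any other is optimal.

**Proposition 3 (Reserve Prices Are Suboptimal).** *For every target $\tau\in[\rho(k_0),\Pi_0)$, no second-price auction with a common reserve drawn independently of the bids attains the fragility $k^*_{RS}$.*

## 5. Robust Auctions: RS vs RO Frameworks

The next result extends the equivalence in Theorem 4 of Ma et al. to several buyers.

**Theorem 2 (Optimal RO Auction).** *Let $n\ge2$ and let Assumption 1 hold.*

*(i) For each $r\in(0,r(k_0)]$, there is $k\ge k_0$ with $r(k)=r$. The auction $\mathcal A_k$ solves (RO), the distribution $P^k$ is a worst case, and $\Pi^*_{RO}(r)=\rho(k)-kr$.*

*(ii) For the uniform reference, there are $\varepsilon_n>0$, with $\varepsilon_n\ge(1-o(1))/(8n)$, such that $\mathcal A_1$ solves (RO) for every $r\in[r(1),r(1)+\varepsilon_n]$. On this interval, $\Pi^*_{RO}(r)=\rho(1)-r$.*

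Thus, with competing buyers, a whole interval of radii can correspond to one target.

We now turn to buyer surplus in the setting of Ma et al., with one buyer and $\tau=\Pi^*_{RO}(r)\in(0,\max R)$. Assumption 1 is not imposed here. By their Theorems 1 and 2 and Lemma 2, the RO price is log-uniform on $\{R\ge\tau\}$. The RS price is log-uniform on $\{R\ge\pi^*\}$, where $\pi^*<\tau$ is chosen so that reference revenue equals $\tau$.

**Example 2 (An Increasing Hazard Rate Is Not Enough).** Let $F$ be uniform on $[1/2,1]$, which has an increasing hazard rate. Since $R(0.455)=R(0.65)$, the RS price range is $[0.455,0.65]$ at the target
$$\tau=\frac{0.1725}{\ln(10/7)}\approx0.4836.$$
The RO range is $[\tau,(1+\sqrt{1-2\tau})/2]\approx[0.4836,0.5905]$. The mean price is about $0.5467$ under RS and $0.5353$ under RO. Every buyer with $v\ge0.65$ always buys, so he strictly prefers RO. The gap persists if a small uniform component on $[0,1]$ is mixed in to give full support.

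This contradicts Theorem 5 of Ma et al. The proof of their Lemma A-2 bounds the absolute slope of $R$ from below at both ends of the price range, which does not bound the ratio of the two slopes. The following condition restores the ranking.

**Theorem 3 (Buyer Surplus Dominance).** *With one buyer, suppose that $\bar F>0$ on $[0,1)$ and that the elasticity $\eta$ is convex on $(0,1)$. If $\tau=\Pi^*_{RO}(r)\in(0,\max R)$, every buyer has at least as much surplus under RS as under RO.*

The condition holds whenever the hazard rate is increasing and convex, as for uniform and truncated exponential references on $[0,1]$.

## 6. Concluding Remarks

For high targets, the logarithmic allocation of the one-buyer RS mechanism survives competition, and it remains optimal to serve only a highest bidder. The price range, however, must move with the losing bids. Isotonic regression determines both that movement and the worst-case distribution.

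Lower targets remain open. When $k<1$, even the second-price payment fails to be $k$-Lipschitz, so a different construction is needed. Asymmetric and irregular references, and multiple items, are also open.

## Appendix. Technical Proofs

We use three sets of elementary facts.

**(F1)** The function $R$ strictly increases on $[0,p]$ and strictly decreases on $[p,1]$. The function $x^2f(x)$ strictly increases on $(0,w_k]$. The elasticity $\eta=x^2f/R$ is at most $1$ on $(0,p]$ and increases from $1$ on $[p,w_k]$. These follow from Assumption 1, $R'=-f\phi$, and $R''=-(x^2f)'/x$.

**(F2)** The function $Z(y_1,b)$ increases in $b$. It is $1$-Lipschitz in $y_1$, because $k\ge1$, and it decreases in $y_1$ on $[0,b]$.

**(F3)** Property (a) gives $\max\{y_1,p\}\le w\le\max\{y_1,w_k\}$ and $u\ge pe^{-1/k}$. If also $z\ge y_1$, then $w=e^{1/k}z\le w_k$. In that case $z\le u_k<p$ and $R(w)\ge R(w_k)=R(u_k)\ge R(z)$.

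### A.1. Proof of Proposition 1

*Step 1: Pointwise optimum and uniqueness.* On the interval in (a), $D$ strictly decreases in $z$. For $z\le y_1$ this holds because $w\ge p$. For $z\ge y_1$ we have $\partial_zD=(z^2f(z)-w^2f(w))/z^2<0$.

The zero of $D$ is $z^0(y_1)=Z(y_1,b(y_1))$. Here $b=w_k$ on $[0,u_k]$ and $b=p$ on $[p,1]$, while in between $b(y_1)\ge p$ solves $R(b)=R(y_1)$. The function $b$ is decreasing.

If $z$ and $z'$ both satisfy (a)–(c), testing (c) for each with the other's $s$ gives
$$\int(z'-z)\big(D(y_1,z)-D(y_1,z')\big)\,d\nu\le0.$$
The integrand is positive wherever $z\ne z'$. Hence $z=z'$.

*Step 2: A finite program.* Extend $D$ to all real $z$ as $D(y_1,\hat z)+\hat z-z$, where $\hat z$ is the projection of $z$ onto the interval in (a). Let $V(y_1,\cdot)$ be an antiderivative. It is strictly concave, peaks at $z^0(y_1)$, and tends to $-\infty$ at both ends.

For $h=1/N$, let $Y_h=Y\cap\{0,h,\dots,1-h\}^{n-1}$ and $\omega(y)=\prod_j[F(y_j+h)-F(y_j)]$. Let $s$ maximize
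$$\sum_{y\in Y_h}\omega(y)\,V\big(y_1,s(y)-|y|\big)$$
over increasing functions on $Y_h$, and set $z=s-|y|$.

By (F2), $Z(y_1,p)+|y|$ and $Z(y_1,w_k)+|y|$ are increasing. Clipping $s$ between them keeps it increasing and moves $z$ toward $z^0$. Hence the maximizer satisfies (a). The perturbations $s+\epsilon\chi$ and $(1\pm\epsilon)s$ give (c) with weights $\omega$.

We also use local perturbations. Suppose a set $B$ contains, with each of its points, every higher point with the same value of $s$. Then $s$ can be raised slightly on $B$, so $\sum_B\omega D\le0$. If the same holds for lower points, then $\sum_B\omega D\ge0$.

*Step 3: One grid step.* Let $e_j$ be the $j$th unit vector, and let $y$ and $y'=y+he_j$ lie in $Y_h$. We claim that
$$z(y')\le Z(y_1',w(y)).\tag{7}$$
Note that $z(y)=Z(y_1,w(y))$. If $s(y')=s(y)$, then $z(y')=z(y)-h$, and (F2) gives (7). Assume from now on that $s(y')>s(y)$.

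*Case $j=1$.* Let $B=\{\hat y\ge y:s(\hat y)=s(y)\}$, so that $\sum_B\omega D\le0$. Each $\hat y\in B$ has $\hat y_1=y_1$, since otherwise $\hat y\ge y'$. It also has $z(\hat y)\le z(y)$, and hence $D(\hat y)\ge D(y)$. Therefore $D(y)\le0$.

Likewise, let $B'=\{\hat y\le y':s(\hat y)=s(y')\}$, so that $\sum_{B'}\omega D\ge0$. Each $\hat y\in B'$ has $\hat y_1=y_1'$ and $D(\hat y)\le D(y')$. Therefore $D(y')\ge0$.

By Step 1, $w(y)\ge b(y_1)\ge b(y_1')$ and $z(y')\le Z(y_1',b(y_1'))$. This proves (7).

*Case $j\ge2$.* Here (7) says that $s(y')-s(y)\le h$. Consider all pairs $\hat y,\hat y+he_j$ in $Y_h$ with $\hat y_j=y_j$. Let $B$ be the set of $\hat y$ at which the increment $s(\hat y+he_j)-s(\hat y)$ is largest. Suppose this increment exceeds $h$.

Let $y''\ge\hat y\in B$ with $s(y'')=s(\hat y)$. Then $y''_j=y_j$, because the increment at $\hat y$ is positive. Also $y''_{j-1}\ge\hat y_{j-1}\ge y_j+h$, so $y''+he_j\in Y_h$. The increment at $y''$ is at least that at $\hat y$, so $y''\in B$.

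Similarly, let $y''\le\hat y+he_j$ with $s(y'')=s(\hat y+he_j)$. Then $y''_j=y_j+h$, and any later coordinate is at most $y_j$. Thus $y''-he_j$ lies in $Y_h$ and below $\hat y$, so it belongs to $B$.

Step 2 now gives
$$\sum_{\hat y\in B}\omega(\hat y)D(\hat y)\le0\le\sum_{\hat y\in B}\omega(\hat y+he_j)D(\hat y+he_j).$$
The two sets of weights are proportional. But $D(\hat y+he_j)<D(\hat y)$ on $B$, because $z$ strictly increases and the first coordinate is unchanged. This contradiction proves (7).

*Step 4: The limit.* By (b), (7), and (F2), one grid step changes $z$ by at most $h$ and satisfies (4). Any $y\le y'$ in $Y_h$ are joined by upward steps within $Y_h$, obtained by raising the coordinates in the order $1,2,\dots$. Hence (4) holds on $Y_h$. Passing through the coordinatewise maximum of two points shows that $z$ is $1$-Lipschitz on $Y_h$.

Extend each grid solution to a $1$-Lipschitz function on $Y$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $h\to0$. The grid measures converge weakly to $\nu$, since ties have probability zero. Rounding down to the grid preserves order. Therefore (a)–(c) and (4) pass to the limit.

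Finally, if $k_i\to k$, every uniform subsequential limit of the corresponding solutions satisfies (a)–(c) for $k$. Compactness and uniqueness give continuity in $k$. ∎

### A.2. Proof of Lemma 1

The price offered to a buyer does not depend on his bid and is at least the highest rival bid. His allocation is therefore increasing, and Myerson's payment bound is tight, including at ties. So $\mathcal A_k\in\mathcal M$.

At a sorted profile,
$$T_k=k\min\{(x-z(y))^+,\,W(y)\},\qquad W=w-z.$$
Sorting is $1$-Lipschitz, as is $z$. It remains to show that $W$ is $1$-Lipschitz. By passing through coordinatewise maxima, it suffices to treat $y\le y'$. Put $\epsilon=|y'-y|$.

As a function of $(y_1,z)$, extended continuously to the origin, $w-z$ increases in $y_1$. Its slope in $z$ is $w/u-1\in[0,e^{1/k}-1]$. Hence
$$W(y')-W(y)\ge-(e^{1/k}-1)\epsilon,$$
which is at least $-\epsilon$ when $k\ge1/\ln2$. For the uniform reference and all $k\ge1$, the bound $W(y')-W(y)\ge-\epsilon$ is the last claim of Proposition 2, whose proof does not use this lemma.

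For the upper bound, if $w(y')\le w(y)$, then $W(y')-W(y)\le z(y)-z(y')\le\epsilon$. Otherwise (4) gives $w(y')=y_1'$, so $W(y')=y_1'/k$. Since $W(y)\ge y_1/k$, the difference is again at most $\epsilon$. ∎

### A.3. Proof of Lemma 2

Taking $\chi=\pm1$ in (c) gives $\int D\,d\nu=0$, so $P^k$ has total mass one.

We use Strassen's (1965) theorem. If two distributions on a compact subset of $\mathbb R^n$ satisfy $\mu(U)\le\mu'(U)$ for every closed upper set $U$, they have a coupling with $\tilde v\le\tilde v'$.

Let $U$ be a closed upper set of sorted profiles. We may assume that it contains the null set $\{x=1\}$. Put $\beta(y)=\min\{x\ge y_1:(x,y)\in U\}$. This function is lower semicontinuous, and $\beta(y')\le\max\{\beta(y),y_1'\}$ for $y\le y'$. We must show that $\int E\,d\nu\le0$, where
$$E(y)=\int_{\beta(y)}^1(g-f)\,dx=\frac{R(w)}{\hat\beta}-\bar F(\hat\beta)$$
and $\hat\beta$ is the projection of $\beta(y)$ onto $[u,w]$.

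Let $\sigma(y)\le p$ solve $R(\sigma)=R(w(y))$, and define the closed set
$$B=\{y:\ \beta(y)\le\max\{\sigma(y),y_1\}\}.$$
This is an upper set. Indeed, let $y'\ge y\in B$, so that $\beta(y')\le\max\{\sigma(y),y_1'\}$. If $w(y')\le w(y)$, then $\sigma(y)\le\sigma(y')$. Otherwise (4) gives $y_1'=w(y')\ge p\ge\sigma(y)$. In both cases $y'\in B$.

Outside $B$ we have $\hat\beta\in[\sigma,w]$, so $R(\hat\beta)\ge R(w)$ and $E\le0$. On $B$, either $\hat\beta=u$ or $u<\hat\beta\le\sigma$. The derivative of $R(w)/\xi-\bar F(\xi)$ is $(\xi^2f(\xi)-R(w))/\xi^2$. It is nonpositive on $(0,\sigma]$, where $\xi^2f(\xi)\le R(\xi)\le R(w)$. Hence $E\le D$ on $B$.

The indicator of $B$ is the limit, as $N\to\infty$, of the continuous increasing functions $\big(1-N\inf_{\hat y\in B}|(\hat y-y)^+|\big)^+$. Thus (c) gives
$$\int E\,d\nu\le\int_BD\,d\nu\le0.$$

Couple the sorted profiles by Strassen's theorem, and apply the same uniform random permutation to both. This coupling costs $\mathbb E_{P_0}|\tilde v|-\mathbb E_{P^k}|\tilde v|$, and by the triangle inequality no coupling costs less. The cost is positive because $P^k\ne P_0$. Indeed, for $y_1<p$ the interval $(u,w)$ is nonempty, and on it $x^2g$ is constant while $x^2f$ is not.

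Finally, the two densities differ only where $u<x<w$. There $T_k-k|v|=-ks(y)$. Therefore
$$\mathbb E_{P^k}[T_k]-\rho(k)+k\,r(k)=-k\,n!\int sD\,d\nu=0.\qquad∎$$

### A.4. Proof of Lemma 3

We show that $\mathcal A_k$ maximizes the integrand in (1) almost everywhere. Write $f^k$ for the density of $P^k$. By symmetry, consider $v=(x,y)$ with $1>x=v_1>\dots>v_n>0$.

*Step 1: Profiles with $x\ge w(y)$.* By (4), the profiles whose highest bid is at least their top price form an upper set $A\subseteq[0,1]^n$. On $A$ the density is that of $P_0$, so $\Phi_i=\phi(v_i)\prod_jf(v_j)$. Since $x\ge p$, Assumption 1 gives $\Phi_1\ge\max\{0,\Phi_2,\dots,\Phi_n\}$. Here the auction serves buyer 1 with probability one.

*Step 2: The highest bidder when $x<w(y)$.* If $u<x<w$, then $\int_x^1g(\xi,y)\,d\xi=R(w)/x$, so $\Phi_1=0$. If $x<u$, then $u=z>y_1$, and (F3) gives $x<p$ and $D\ge0$. Hence
$$\Phi_1=-\big(R'(x)+D\big)\prod_jf(y_j)\le0,$$
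and the auction does not sell.

*Step 3: The other bidders when $x<w(y)$.* Fix $j\ge2$. We show that $\Phi_j(v)\le0$. Note that $x<w(y)\le w_k$.

Raise buyer $j$'s value $\xi$ from $v_j$, holding the others fixed, and regard $\Phi_j$ and $f^k$ as functions of $\xi$. For $\xi\le x$, let $y(\xi)$ be the sorted values of buyer 1's rivals. For $\xi<x$,
$$f^k(\xi)=\Gamma f(\xi)G(\xi),\qquad \Gamma=\prod_{i\ne1,j}f(v_i),\qquad G(\xi)=g(x,y(\xi)).$$
Let $\xi^*=\sup\{\xi\in[v_j,x]:w(y(\xi))>x\}$.

On $[v_j,\xi^*)$, property (4) shows that $w$ exceeds $x$ and decreases. By (F2), $z=Z(y_1,w)$ also decreases. Thus $G=f(x)$ while $z\ge x$. Afterward $G=R(w)/x^2$, which increases because $w\ge p$. At a switch between the two expressions we have $z=x$, so (F3) and (F1) give $R(w)\ge R(x)\ge x^2f(x)$. Hence $G$ increases, and so does $H(\xi)=\xi^2f^k(\xi)$. For $\xi<\xi'$ in this interval,
$$\Phi_j(\xi')-\Phi_j(\xi)=\frac{H(\xi')}{\xi'}-\frac{H(\xi)}{\xi}+\int_\xi^{\xi'}\frac{H(t)}{t^2}\,dt\ge0.$$
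It therefore suffices to show that the left limit $\Phi_j(\xi^*-)$ is nonpositive. There are two cases.

Suppose $w(y(\xi^*))=x$. Then $x\ge p$, so $z<x$ throughout by (F3), and $G(\xi^*-)=R(x)/x^2$. All profiles with $\xi\ge\xi^*$ lie in $A$. By (F1),
$$\Phi_j(\xi^*-)=\Gamma\Big[\xi^*f(\xi^*)\frac{\bar F(x)}x-f(x)\bar F(\xi^*)\Big]=\Gamma\,\frac{\bar F(x)\bar F(\xi^*)}{x}\big[\eta(\xi^*)-\eta(x)\big]\le0.$$

Otherwise $\xi^*=x$ and $w(y(x))>x$. For $\xi$ just above $x$, buyer $j$ is the highest bidder and faces the rivals $y(x)$. Step 2 gives $\Phi_j(x+)\le0$. The one-sided limits of $f^k$ at $x$ agree unless $z(y(x))=x$. In that case the left limit is $\Gamma f(x)^2$, and the right limit is $\Gamma f(x)R(w)/x^2$, which is at least as large by (F3) and (F1). Hence $\Phi_j(x-)\le\Phi_j(x+)\le0$.

Thus $\mathcal A_k$ maximizes the right side of (1), and it attains equality in (1). ∎

### A.5. Proof of Theorem 1

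By Lemma 1,
$$\mathbb E_P[T_k]\ge\rho(k)-k\,d(P,P_0)\quad\text{for all }P\in\mathcal P.\tag{8}$$
So $\mathcal A_k$ meets the target $\rho(k)$ with fragility $k$.

Conversely, suppose some mechanism meets a target $\tau$ with fragility $k'>0$. Evaluating its constraint at $P^k$ and using Lemmas 2 and 3 gives
$$\tau\le\rho(k)+(k'-k)\,r(k)\quad\text{for every }k\ge k_0.\tag{9}$$
Since $r(k)>0$, the target $\rho(k)$ requires $k'\ge k$. Applying (9) to $\mathcal A_{k'}$ with $k_0\le k'<k$ shows that $\rho$ strictly increases.

Continuity of $\rho$ follows from Proposition 1. As $k\to\infty$, both $u$ and $w$ converge uniformly to $\max\{y_1,p\}$, by (F3) and $we^{-1/k}\le u\le w$. Hence $\rho(k)\to\Pi_0$. Finally, (9) with $k\ge k'$ shows that every feasible target is below $\Pi_0$. ∎

### A.6. Proof of Proposition 2

We use the following single-crossing fact. If $\psi$ changes sign once, from negative to positive at $x_0$, and $\chi$ increases, then $\int\psi\chi\ge\chi(x_0)\int\psi$. The inequality is strict if $\chi$ strictly increases.

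Put
$$\gamma(\ell)=e^\ell(\theta+\ell),\qquad \zeta(\ell)=(1+e^\ell)\lambda(\ell),\qquad \Omega(\ell)=\int_0^\ell(e^l-1)\lambda(l)^2\,dl.$$
Then $1/c_\ell$ is the mean of $\zeta$ on $[0,\ell]$ under $d\Omega$, and $\zeta'=(\gamma-1)\lambda^2$. Integration by parts gives
$$K(\ell):=\Omega(\ell)\big(\zeta(\ell)-1/c_\ell\big)=\int_0^\ell(\gamma-1)\,\Omega\lambda^2\,dl.$$
The equation defining $\ell^*$ is $K=0$.

*Step 1: The root satisfies $\ell^*<1/k$ and $1<\gamma(\ell^*)<2$.* The ratio
$$\frac{\Omega'}{(l^2\lambda)'}=\frac{(e^l-1)/l}{2+2\theta+l}$$
increases, because the logarithmic derivative of its numerator is at least $1/2$. Hence $\Omega/(l^2\lambda)$ increases. On $(0,1]$, the function $l\lambda^3/(3-l)$ also increases, since $l(3-l)\le1+l$. Therefore $\Omega\lambda^2/(l(3-l))$ increases on $(0,1]$, and $\Omega\lambda^2$ strictly increases there.

The function $K$ starts at zero, first decreases, and then increases. Since $\int_0^{1/k}(\gamma-1)\,dl=0$, single crossing gives $K(1/k)>0$. So there is a unique positive root, with $\ell^*<1/k$ and $\gamma(\ell^*)>1$.

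Suppose $\gamma(\ell^*)\ge2$. Then $\gamma(\ell^*x)\ge2xe^{x-1}$ on $[0,1]$. Moreover, $(\Omega\lambda^2)(\ell^*x)/(x(3-x))$ increases in $x$, and
$$\int_0^1x(3-x)(2xe^{x-1}-1)\,dx=\frac{53}6-\frac{24}e>0.$$
Single crossing gives $K(\ell^*)>0$, a contradiction.

*Step 2: The pooled interval.* On $(0,\ell^*)$ we have $K<0$, so $c_\ell'>0$. Fix $\ell\in(0,\ell^*]$, and write $c=c_\ell$, $t=t_\ell$, and $\bar y=c/(1+\theta)>1/2$.

For $y_1\in[t,\bar y]$, take $z=c-y_1$ and write $y_1=c\lambda(l)$ with $l\in[0,\ell]$. Then $u=y_1$, $w=y_1e^l$, and $dw/dy_1=-\gamma(l)$. With $S=y_1+w=c\,\zeta(l)$,
$$D=(e^l-1)(1-S),\qquad \int_t^{\bar y}D\,dy_1=c\int_0^\ell(1-c\zeta)\,d\Omega=0.\tag{10}$$
The function $S$ is convex in $y_1$, and $S(t)\le1<2\bar y=S(\bar y)$. Thus $D$ changes sign once, from positive to negative.

The weight $e^l-1$ is convex in $y_1$ and vanishes at $\bar y$, so its ratio to $\bar y-y_1$ decreases. By single crossing, the mean of $y_1$ under this weight is at most $t+(\bar y-t)/3$. By (10), the mean of $S$ is $1$. Bounding $S$ by its chord gives $1\le\frac23S(t)+\frac23\bar y$. Hence, throughout the interval,
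$$2w-1\ge2\bar y-1\ge2(1-S(t)).\tag{11}$$

*Step 3: The slope of $C$.* For $\ell<\ell^*$, differentiate $\int_t^{\bar y}D(y_1,c-y_1)\,dy_1=0$ in $\ell$. Since $D=0$ at $\bar y$ and $\partial_zD=-(2w-1)e^l/y_1$, we obtain
$$(e^\ell-1)(1-S(t))\,t_\ell'=-c_\ell'\int_0^\ell(2w-1)e^l\lambda\,dl.$$
Thus $t_\ell'<0$, and $t^*=1/(1+e^{\ell^*})>u_k$. By (11),
$$|C'(t)|\le\frac{e^\ell-1}{2\int_0^\ell e^l\lambda\,dl}\le1,$$
where the last step uses $\lambda\ge1/2$. Since $\int_0^\ell e^l/\lambda\,dl=\gamma(\ell)-\theta\le2$, the Cauchy–Schwarz inequality gives $(e^\ell-1)^2\le2\int_0^\ell e^l\lambda\,dl$. Therefore
$$(e^\ell-1)\,|C'(t)|\le1.\tag{12}$$

*Step 4: Verification.* The stated function is continuous at $y_1=t^*$ because $S(t^*)=1$ when $\ell=\ell^*$. Off the pooled intervals it equals $z^0$. On a pooled interval, $1/2\le w\le1-t\le w_k$. This gives (a).

On $[u_k,t^*]$, put $l=\ln((1-y_1)/y_1)\in[\ell^*,1/k]$. Then $dz/dy_1=e^{-l}(\gamma(l)-1)-1\in(-1,0)$. Together with $|C'|\le1$, this gives (b).

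For fixed $y_2,\dots,y_{n-1}$, the function $D$ vanishes off at most one pooled interval, and $s$ is constant on that interval. Now (10) and single crossing give (c). Uniqueness in Proposition 1 identifies $z$.

Finally, the slope of $w-z$ in $y_1$ is, on the successive pieces, $0$, $-1-dz/dy_1$, $1-\gamma(l)$, and $1/k$. Each is at least $-1$. Its slope in $y_2$ is $0$ or $(e^l-1)C'(y_2)$, which is at least $-1$ by (12). Hence $w-z+|y|$ increases. ∎

### A.7. Proof of Proposition 3

Let $k=k^*_{RS}$ and $\underline w=\min_Yw\ge p$. We first show that $w(0)>\underline w$. Otherwise (4) gives $w=\max\{y_1,\underline w\}$, so $z=Z(y_1,\underline w)$. On compact subsets of $\{y_1<\underline w\}$, all slopes of $s$ are then bounded below by a positive constant. For smooth $\psi$ supported in such a set, $s\pm\epsilon\psi$ is increasing when $\epsilon$ is small. By (c), $D=0$ on $\{y_1<\underline w\}$. This makes $R$ constant just below $\underline w$, contradicting (F1).

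Since $u(0)<p$ by (F3), the set $Y'=\{y:u(y)<\underline w<w(y)\}$ has positive measure.

Suppose a second-price auction with a random reserve is feasible at fragility $k$. By Lemmas 2 and 3, it earns the maximal revenue $\tau-k\,r(k)$ under $P^k$. It must therefore sell with probability one almost everywhere on $\{x>w(y)\}$, where $\Phi_1>0$. Hence its reserve is at most $\underline w$ almost surely.

For $y\in Y'$ and $x\in[\underline w,w]$, the tail $\int_x^1g$ equals $R(w)/x$. Replace it by
$$\min\{R(w)/\underline w,\ \bar F(x)\}.$$
The new tail has the same endpoint values and is strictly larger in between. The resulting distribution $P'$ only raises highest bids that already exceed the reserve, so revenue is unchanged.

The new tail never exceeds $\bar F$, and tails at thresholds up to $\underline w$ are unchanged. Thus the bounds in the proof of Lemma 2, namely $E\le D$ on $B$ and $E\le0$ off $B$, still hold. So $P'$ is dominated by $P_0$. Its mean is larger than that of $P^k$, and hence $d(P',P_0)<r(k)$. The satisficing constraint fails at $P'$, a contradiction. ∎

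### A.8. Proof of Theorem 2

(i) By Proposition 1, (6), and dominated convergence, $r(k)=\mathbb E_{P_0}|\tilde v|-\mathbb E_{P^k}|\tilde v|$ is continuous. Since $0\le\rho(k)-k\,r(k)$, we have $r(k)\le1/k$. Every radius in $(0,r(k_0)]$ is therefore attained. Inequality (8) gives the guarantee $\rho(k)-kr$, and Lemmas 2 and 3 show that no mechanism earns more under $P^k$.

(ii) Take $k=1$, so that $w_k=e/(1+e)<3/4$. For sorted $v$, put $t=\max\{v_3,3/4\}$, with $v_3=0$ if $n=2$. Define the symmetric function
$$\delta(v)=\frac{v_1+t-2v_2}{2(1-t)}\,\mathbf 1(v_2\ge3/4).$$
Then $|\delta|\le1/2$. Where $v_2\ge3/4$, we have $f^1=1$ and $T_1=v_2$.

As a function of $v_2\in[t,v_1]$, $\delta$ decreases and has integral zero. So $f^1+\delta$ is the density of a distribution $P'$ obtained from $P^1$ by lowering $v_2$. Integration by parts shows that the mean decrease is
$$\varepsilon_n=\mathbb E_{P_0}\Big[\frac{(v_1-v_2)(v_2-t)^+}{2(1-t)}\Big]>0.$$
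Thus $P'$ is dominated by $P_0$, with
$$d(P',P_0)=r(1)+\varepsilon_n,\qquad \mathbb E_{P'}[T_1]=\rho(1)-d(P',P_0).$$
For $n\ge3$, conditioning on $v_3$ gives
$$\varepsilon_n\ge\tfrac1{24}\,\mathbb E_{P_0}\big[(1-v_3)\mathbf 1(v_3\ge3/4)\big]=\frac{1-o(1)}{8n},$$
because $\mathbb E[1-v_3]=3/(n+1)$ and $\Pr(v_3<3/4)$ is exponentially small.

We check that $\mathcal A_1$ is optimal under $P'$. If $v_1<3/4$, no $\Phi_i$ changes. If $v_1>3/4$, the auction serves buyer 1 surely, and the density lies in $[1/2,3/2]$ at all profiles above $v$. Hence $\Phi_1\ge v_1/2-3(1-v_1)/2\ge0$. For $j\ge2$,
$$\Phi_1-\Phi_j\ge(v_1-v_j)+\int_{v_1}^1\big[\delta(\xi,v_{-j})-\delta(\xi,v_{-1})\big]\,d\xi.$$

The two profiles in the integral have the same highest value $\xi$. They differ by raising one other value from $v_j$ to $v_1$. Along this change, $\delta$ can jump only upward, it increases in the third-highest value, and its slope in the second-highest value is at least $-1/(1-v_1)$. The integral is therefore at least $-(v_1-v_j)$, and $\Phi_1\ge\Phi_j$.

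So $\mathcal A_1$ is optimal under every mixture of $P^1$ and $P'$. These mixtures are dominated by $P_0$. They realize every distance $r\in[r(1),r(1)+\varepsilon_n]$, with revenue $\rho(1)-r$. Inequality (8) gives the matching guarantee. ∎

### A.9. Proof of Theorem 3

The hazard rate $\eta(x)/x$ is integrable near $0$ but not near $1$. Convexity therefore gives $\eta(0+)=0$ and $\eta(1-)=\infty$, and $\eta$ crosses $1$ exactly once. For $\pi\in(0,\max R)$, the set $\{R\ge\pi\}$ is thus an interval $[u,w]$ with $\eta(u)<1<\eta(w)$.

Let $\tilde p$ be log-uniform on $[u,w]$, with mean $L=(w-u)/\ln(w/u)$. Since $R'=R(1-\eta)/x$, differentiation gives
$$\pi\ln(w/u)\,\frac{dL}{d\pi}=\frac{L-u}{1-\eta(u)}-\frac{w-L}{\eta(w)-1}.$$
Also $\mathbb E[\eta(\tilde p)]=\ln(\bar F(u)/\bar F(w))/\ln(w/u)=1$. Bounding $\eta$ by its chord yields
$$(L-u)(\eta(w)-1)\ge(w-L)(1-\eta(u)).$$
Hence $L$ increases in $\pi$.

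The RO price range lies strictly inside the RS range, and on its own range each allocation is affine in $\ln v$. So $q_{RS}-q_{RO}$ changes sign once, from positive to negative. The surplus difference $\int_0^v(q_{RS}-q_{RO})$ therefore starts at zero, rises, and then falls to $L(\tau)-L(\pi^*)\ge0$. It is nonnegative for every $v$. ∎
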